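# Edgeworth Expansions of All Orders for Estimators of the Density of a Non-negative Function of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a random sample $X_1,\dots,X_n$ and a symmetric function $h\ge0$ of $m\ge2$ arguments, consider estimating the density $g$ of $h(X_1,\dots,X_m)$ at a point $t$. Chaubey and Sen (2013) proposed an estimator based on Poisson weights and gave its normal limit. We obtain Edgeworth expansions of every order for the standardized estimator, with no Cramér, non-lattice or non-degeneracy condition on its influence function. We assume that, near $t$, the density $g$ is bounded away from zero and the conditional density of $h$ given $m-1$ arguments is bounded. The effective bandwidth $b$ is to lie between $n^{-m+\eta}$ and $n^{-\eta}$ for some $\eta>0$. In this range, the expansions of all orders are valid for every such model if and only if

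$$n^{m-2}\,b\log n\to0 .$$

This condition is automatic for $m=2$. At $t=0$ the estimator is lattice valued, and the expansions are for its point probabilities. For every $m$ we also give a Berry–Esseen bound of order $n^{-1/2}$ in the non-degenerate case with $b\ge1/n$. That bound requires a bounded conditional density given one argument only.

# 1 Introduction and Background

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbf R^k$ with distribution function $F$. Fix $m\ge2$ and a symmetric measurable function $h\ge0$ of $m$ arguments, and suppose that $h(X_1,\dots,X_m)$ has a density $g$. Write $G_n$ for the empirical distribution function of the $\binom nm$ values of $h$ on a sample of size $n$. With $p_j(\mu)=e^{-\mu}\mu^j/j!$ and a smoothing parameter $\lambda=\lambda_n$, the estimator of Chaubey and Sen (2013) is

$$\tilde g_n(t)=\lambda\sum_{j\ge0}p_j(\lambda t)\Big[G_n\Big(\frac{j+1}\lambda\Big)-G_n\Big(\frac j\lambda\Big)\Big],\qquad t\ge0. \tag{1.1}$$

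Its effective bandwidth is

$$b=\sqrt{t/\lambda}\quad\text{if }t>0,\qquad b=1/\lambda\quad\text{if }t=0. \tag{1.2}$$

Let $g_1(x;t)$ be the derivative in $t$ of $P(h(x,X_2,\dots,X_m)\le t)$, and put $\xi_1=\operatorname{Var}g_1(X;t)$. The main result of Chaubey and Sen, their Theorem 5.2, asserts that

$$\sqrt n\,\big(\tilde g_n(t)-g(t)\big)\to^{\mathcal D}N(0,m^2\xi_1) \tag{1.3}$$

when $g$, $g'$ and $g_1$ are bounded and $\lambda/\sqrt n\to\infty$. For convolution kernels a limit of this kind is due to Frees (1994). Schick and Wefelmeyer (2004) proved functional versions for sums. Giné and Mason (2007) proved them for general $h$, in the $L_p$ and supremum norms and uniformly in the bandwidth. All these results are of first order.

Higher order approximations for $U$-statistics usually assume Cramér's condition on the linear part, which here is $g_1(X;t)$. Under that condition, Bentkus, Götze and van Zwet (1997) obtain a remainder $O(n^{-1})$. With further conditions on the quadratic part, Bickel, Götze and van Zwet (1986) and Bloznelis and Götze (2022) obtain two terms and a remainder $o(n^{-1})$. For kernels of degree two that depend on a bandwidth, the closest results are those of Nishiyama and Robinson (2000) and Cattaneo, Farrell, Jansson and Masini (2024). They give the leading corrections, again under Cramér's condition. In the present problem that condition fails in very simple cases.

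**Example 1.1: Sum of two claims.** If $X$ is uniform on $[0,1]$, $h(x,y)=x+y$ and $0<t<1$, then $g_1(X;t)=\mathbf 1(X<t)$ is a Bernoulli variable.

**Example 1.2: Distances under spatial randomness.** If $X$ is uniform on a flat torus and $h$ is the distance, then $g_1(X;t)$ is constant and the limit in (1.3) is a point mass.

We show that no condition of this type is needed. Suppose that, near $t$, $g$ is bounded below and $h$ has a bounded conditional density given $m-1$ arguments. For $m=2$ the latter is just the boundedness of $g_1$. Let $W$ be $\tilde g_n(t)$ standardized by its mean and variance, and let $\Psi_r$ be the $r$-term Edgeworth series formed from the cumulants of $W$. In the case $m=2$, $t>0$, $\xi_1>0$ and $n^\eta\le\lambda\le n^2$, our Theorem 5.1 gives

$$\sup_x|P(W\le x)-\Psi_r(x)|=O\big(n^{-(r+1)/2}\big)\qquad\text{for every }r .$$

With the appropriate small parameter in place of $n^{-1/2}$, the theorem also covers $\xi_1=0$, smaller bandwidths, points as close to the boundary as $1/\lambda$ and, in local form, $t=0$. For general $m$ and $n^{-m+\eta}\le b\le n^{-\eta}$, it gives expansions of all orders when $n^{m-2}b\log n\to0$. Theorem 5.2 shows that this condition cannot be weakened, even in its logarithmic factor.

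The smoothing comes from the highest order term of the Hoeffding decomposition. The closest earlier idea is that of Zhang and Xia (2022), who showed that the independent edge noise of a sparse random network can replace Cramér's condition in a one-term expansion. Here there is no such noise, since the statistic is a function of the $X_i$ alone and $h$ is merely measurable.

Our proof combines two known devices. One is symmetrization, introduced for such problems by Götze (1979) and used in iterated form by Sah and Sawhney (2022), among others. The other is the cluster expansion of statistical mechanics, with the tree resummation of Penrose (1967) and the recursion of Gruber and Kunz (1971). Neumann (2026) gives a related resummation for hypergraphs, and Jain, Perkins, Sah and Sawhney (2022) use cluster expansions for local limit theorems in a different setting.

Section 2 describes a general class of local $U$-statistics, and Section 3 shows that (1.1) belongs to it. Section 4 estimates the characteristic function. Section 5 contains the main theorems, Section 6 gives examples, and Section 7 concludes.

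# 2 A General Class of Local $U$-statistics

Let $A=A_n$ be a symmetric measurable kernel of degree $m$ with $|A|\le1$. For an $m$-subset $I$ of $\{1,\dots,n\}$ write $A_I=A(X_v,v\in I)$, and put

$$S=\sum_IA_I,\qquad \sigma^2=\operatorname{Var}S,\qquad W=\frac{S-ES}{\sigma},\qquad \phi(\theta)=Ee^{i\theta(S-ES)} .$$

Throughout, $b=b_n$ satisfies

$$n^{-m+\eta}\le b\le n^{-\eta} \tag{2.1}$$

for a fixed $\eta>0$, and

$$d=n^{m-1}b,\qquad D=1+d,\qquad \epsilon=D/\sigma .$$

We use two conditions. In both, the supremum is over $x=(x_1,\dots,x_{m-1})$.

**(K1)** For a constant $K$, $\ \sup_xE|A(x,X)|\le Kb$ and $EA^2\ge b/K$.

**(K2)** For each $a>0$ there is $K_a$ such that, for $n\ge K_a$ and $1\le\theta\le n^a$,

$$\sup_xE\min\big(1,\theta|A(x,X)|\big)\le K_a\,b\log n,\qquad E(1-\cos\theta A)\ge\frac{b}{K_a\log^3n}.$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $m$, $\eta$, the constants in the hypotheses and the order of the expansion. We take $n$ large in terms of the same quantities.

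Let $\pi_jA$ be the Hoeffding projections of $A$, and put

$$\psi=\binom{n-1}{m-1}\pi_1A,\qquad \nu=E\psi(X)^2 .$$

Under (K1) we have $|\pi_jA|\le Cb$ for $j<m$, $|\pi_mA-A|\le Cb$ and $|\psi|\le Cd$. In the formula

$$\sigma^2=\sum_{j=1}^m\binom nj\binom{n-j}{m-j}^2E(\pi_jA)^2,$$

the first term is $n\nu$, the last has exact order $nd$, and the others are $O(d^2)$. Hence, for $d\le n$,

$$\sigma^2\asymp n(\nu+d),\qquad cn^{-1/2}\le\epsilon\le C\big\{(n^mb)^{-1/2}+(n^{m-2}b)^{1/2}\big\}\le C. \tag{2.2}$$

Let $\kappa_j$ be the cumulants of $W$. Define polynomials $P_j$ by the formal identity

$$\exp\Big(\sum_{j\ge1}\frac{\kappa_{j+2}z^{j+2}}{(j+2)!}\,y^j\Big)=1+\sum_{j\ge1}P_j(z)y^j .$$

With $\Phi$ the standard normal distribution function, the Edgeworth series and its Fourier–Stieltjes transform are

$$\Psi_r=\Phi+\sum_{j=1}^rP_j(-\partial_x)\Phi,\qquad \hat\Psi_r(u)=e^{-u^2/2}\Big(1+\sum_{j=1}^rP_j(iu)\Big).$$

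Thus $\Psi_0=\Phi$ and $\Psi_1(x)=\Phi(x)-\kappa_3(x^2-1)\Phi'(x)/6$.

# 3 The Poisson Weights for Nonnegative Support

With $b$ as in (1.2), put $w(0)=0$ and

$$w(y)=w_j=b\lambda\,p_j(\lambda t)\qquad\text{for } j/\lambda<y\le(j+1)/\lambda .$$

Then $\int w=b$. For $A=w(h)$ we have $\tilde g_n(t)=S/\{\binom nmb\}$, so $W$ is the standardized estimator.

Fix $M\ge1$, let $0\le t\le M$, and put $\mathcal N=\{y\ge0:|y-t|\le1/M\}$. Our assumptions on the model are the following, where $|B|$ denotes Lebesgue measure.

**(A)** $P\big(h(x_1,\dots,x_{m-1},X)\in B\big)\le M|B|$ for all $x_1,\dots,x_{m-1}$ and all Borel sets $B\subset\mathcal N$.

**(B)** $g\ge1/M$ almost everywhere on $\mathcal N$.

Unless they are said to be fixed, $t$, $F$ and $h$ may depend on $n$.

**Lemma 3.1** *Assume (A), (B) and (2.1). If $t=0$, then $A$ takes values in $\{0,1\}$ and satisfies (K1). If $1/\lambda\le t\le M$, then $0\le A\le1$, and (K1) and (K2) hold.*

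**Proof:** For $t=0$ we have $A=\mathbf 1(0<h\le b)$, and the claim is immediate.

Otherwise let $\mu=\lambda t\ge1$. Then $w_j=\sqrt\mu\,p_j(\mu)$, and each cell $(j/\lambda,(j+1)/\lambda]$ has length $b/\sqrt\mu$. Stirling's formula gives $c\le w_{\lfloor\mu\rfloor}=\max_jw_j\le1$. Since $w_{j+1}/w_j=\mu/(j+1)$, we have $w_j\ge c$ for $0\le j-\lfloor\mu\rfloor\le\sqrt\mu$. By (B), $EA^2\ge cb$.

Fix $a>0$ and put $z=C_a\sqrt\mu\log n$ with $C_a$ large. The Poisson tail bound is $p_j(\mu)\le\exp\{-x^2/(2\mu+2x)\}$, where $x=|j-\mu|$. Since $\sqrt\mu=t/b\le Mn^m$, it gives

$$w_j\le n^{-a-m}\qquad\text{if }|j-\mu|\ge z. \tag{3.1}$$

The cells with $|j-\mu|\le3z$ are within $Cb\log n$ of $t$, so they lie in $\mathcal N$. By (A), for $\theta\le n^a$,

$$EA(x,X)\le Mb+n^{-m},\qquad E\min\big(1,\theta A(x,X)\big)\le Cb\log n+n^{-m}.$$

This proves (K1) and the first half of (K2).

Now let $1\le\theta\le n^a$, and let $j_0$ be the first $j\ge\lfloor\mu\rfloor$ with $\theta w_j\le1$. By (3.1), $j_0\le\mu+z+1$. For $\lfloor\mu\rfloor\le j\le\mu+3z$,

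$$\big(1+C\mu^{-1/2}\log n\big)^{-1}\le w_{j+1}/w_j\le1 .$$

Either $j_0=\lfloor\mu\rfloor$ or $\theta w_{j_0-1}>1$, and in both cases $\theta w_{j_0}\ge c/\log n$. It follows that $c/\log n\le\theta w_j\le1$ for $0\le j-j_0\le\sqrt\mu/\log n$. These cells have total length at least $b/\log n$, so (B) gives $E(1-\cos\theta A)\ge cb/\log^3n$. □

**Remark 3.1.** Let $t$, $F$ and $h$ be fixed, and suppose that $g_1(x;t)$ exists for almost every $x$ (as a right derivative if $t=0$). Assume the following consequence of (A).

**(A$_1$)** $P\big(h(x,X_2,\dots,X_m)\in B\big)\le M|B|$ for all $x$ and all Borel sets $B\subset\mathcal N$.

By Stirling's formula and Scheffé's lemma, the function $z\mapsto w(t+bz)$ converges in $L_1$ to $\Phi'$ if $t>0$. It equals $\mathbf 1_{(0,1]}$ if $t=0$. Approximating the limit by step functions and using (3.1), we see that $b^{-1}E(A\mid X_1=x)\to g_1(x;t)$ boundedly. Hence $b^{-2}E(\pi_1A)^2\to\xi_1$, and $\nu\asymp d^2$ if $\xi_1>0$. If also (A) and (B) hold, (2.2) then gives

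$$\epsilon\asymp n^{-1/2}\quad\text{for }1\le d\le n,\qquad \epsilon\asymp(n^mb)^{-1/2}\quad\text{for }d\le1 . \tag{3.2}$$

**Remark 3.2.** Frees's estimator at a fixed $t>0$ corresponds to $A=k_0((h-t)/b)$, with the convolution kernel $k_0$ scaled so that $|k_0|\le1$. Suppose that $k_0$ has compact support and has a continuous non-vanishing derivative on some interval $J$. The function $\theta\mapsto\int_J(1-\cos\theta k_0)$ is positive and continuous on $[1,\infty)$, and it tends to $|J|$ by the Riemann–Lebesgue lemma. So (A) and (B) imply (K1) and (K2) for this estimator too.

# 4 Asymptotic Properties of the Characteristic Function

The same expansion will serve at low and at high frequencies. Let $V$ be a finite set of vertices. Let $\mathcal E$ be a family of $m$-subsets of $V$, called edges, with at most $\Delta$ edges through any vertex. Let $Y_v$, $v\in V$, be independent, and let $E_v$ denote integration over $Y_v$ alone. Take bounded real variables $\alpha_v=\alpha_v(Y_v)$ and $\beta_I=\beta_I(Y_v,v\in I)$, and put $f_I=e^{i\beta_I}-1$. For $U\subset V$ define

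$$Z(U)=E\exp\Big(i\sum_{v\in U}\alpha_v+i\sum_{I\subset U}\beta_I\Big),\qquad \zeta(U)=E\Big[e^{i\sum_{v\in U}\alpha_v}\sum_{\mathcal H}\prod_{I\in\mathcal H}f_I\Big].$$

Here $I$ runs over edges, and $\mathcal H$ runs over the families of edges inside $U$ that make $U$ connected. For a singleton, only the empty family occurs. Expanding $\prod_I(1+f_I)$ and separating the component of a vertex $v$, we obtain

$$Z(V')=\sum_{U:\ v\in U\subset V'}\zeta(U)\,Z(V'\setminus U),\qquad v\in V'\subset V,\qquad Z(\emptyset)=1. \tag{4.1}$$

**Lemma 4.1** *For each $v\in V$ there is a collection of edge sequences $T=(I_1,\dots,I_l)$, called records, with the following properties.*

*(i) Each $I_j$ has a vertex inside and a vertex outside $\{v\}\cup I_1\cup\dots\cup I_{j-1}$.*

*(ii) There are at most $(2^{m+1}\Delta)^l$ records of length $l$.*

*(iii) If $v\in U$ and $|U|\ge2$, then $\zeta(U)$ is the sum, over the records with union $U$, of*

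$$z(T)=E\Big[\exp\Big(i\sum_{u\in U}\alpha_u+i\sum_{J\in\mathcal F(T)}\beta_J\Big)\prod_{j=1}^lf_{I_j}\Big],$$

*where $\mathcal F(T)$ is a family of edges inside $U$ determined by $T$.*

**Proof:** Fix orders on $V$ and on $\mathcal E$. Given $U\ni v$ and a family $\mathcal H$ connecting $U$, we build a list of vertices, starting from $(v)$. Call an edge inside $U$ eligible if it has not yet been examined and contains both a listed and an unlisted vertex. At each step take the earliest listed vertex that lies in an eligible edge, and examine the first eligible edge through it. Call that vertex the parent of the edge. If the edge belongs to $\mathcal H$, accept it and append its unlisted vertices in order. Otherwise reject it.

Since $\mathcal H$ connects $U$, all of $U$ is eventually listed. The accepted edges form the record $T$, and (i) holds.

The record determines $U$ and the whole run. Let $\mathcal F(T)$ consist of the edges inside $U$ that were never examined. The families with record $T$ are exactly those that contain the accepted edges, omit the rejected ones, and are arbitrary on $\mathcal F(T)$. Summing over them gives (iii).

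The positions in the list of the parents of $I_1,\dots,I_l$ form a non-decreasing sequence in $\{1,\dots,ml\}$. There are at most $2^{(m+1)l}$ such sequences. Given this sequence and $I_1,\dots,I_{j-1}$, the parent of $I_j$ is known, so there are at most $\Delta$ choices for $I_j$. This proves (ii). □

By (i), one new vertex can be integrated out of each edge of a record, starting from the last edge. So for any variables $\gamma_I=\gamma_I(Y_u,u\in I)$,

$$E_u|\gamma_I|\le x\ \text{ for all }u\in I\in\mathcal E\quad\Longrightarrow\quad E\prod_{j=1}^l|\gamma_{I_j}|\le x^l. \tag{4.2}$$

**Lemma 4.2** *Let $Z$ and $\zeta$ satisfy (4.1) in a commutative Banach algebra with $\|1\|=1$. Suppose that for every $v$*

$$\|\zeta(\{v\})-1\|+\sum_{U\ni v,\ |U|\ge2}2^{|U|}\|\zeta(U)\|\le\delta\le\tfrac12 .$$

*Then every $Z(V')$ is invertible, and the ratios $\rho(V',v)=Z(V')/Z(V'\setminus\{v\})$ satisfy $\|\rho(V',v)-1\|\le\delta$.*

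**Proof:** We use induction on $|V'|$. By (4.1),

$$\rho(V',v)=\zeta(\{v\})+\sum_{v\in U\subset V',\ |U|\ge2}\zeta(U)\frac{Z(V'\setminus U)}{Z(V'\setminus\{v\})}. \tag{4.3}$$

The last quotient is a product of $|U|-1$ inverses of ratios for smaller sets, and each inverse has norm at most 2. This gives the bound, and hence the invertibility. □

We first treat low frequencies.

**Theorem 4.1** *Assume (2.1), (K1) and $d\le n$. For each integer $s\ge2$ there are $c,C$ such that $\phi$ has no zero in $|\theta|\le c/D$, and on that interval*

$$|(\log\phi)^{(j)}(\theta)|\le C\sigma^2D^{j-2},\qquad 0\le j\le s .$$

*In particular, $|\kappa_j|\le C\epsilon^{j-2}$ for $2\le j\le s$.*

**Proof:** Put $R_I=A_I-EA-\sum_{v\in I}\pi_1A(X_v)$. Then

$$S-ES=\sum_v\psi(X_v)+\sum_IR_I,$$

and for $v\in I$ we have $|R_I|\le C$, $E_v|R_I|\le Cb$ and $E(R_I\mid X_v)=0$.

Apply the expansion to all $m$-subsets of $V=\{1,\dots,n\}$, with $\alpha_v=\theta\psi(X_v)$ and $\beta_I=\theta R_I$. Then $Z(V)=\phi$. Let $\tau=c_0/D$, where $c_0\le1$ is chosen below. Until then, constants do not depend on $c_0$. We work in the algebra of $s$ times continuously differentiable functions of $\theta\in[-\tau,\tau]$, with the norm

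$$\|f\|=\sum_{j=0}^s\frac{\tau^j}{j!}\sup|f^{(j)}| .$$

For real $y$ and $q=0,1,2$, direct differentiation gives

$$\Big\|e^{i\theta y}-\sum_{j<q}\frac{(i\theta y)^j}{j!}\Big\|\le2(\tau|y|)^q(1+\tau|y|)^s. \tag{4.4}$$

Let $T$ be a record of length $l$ with union $U$. Put $\Lambda=\sum_{u\in U}\psi(X_u)$ and $\Gamma=\sum_{J\in\mathcal F(T)}R_J$. Then $\tau|\Lambda|\le Cl$ and $|\Gamma|\le Cl^m$. Fixed powers of $l$ can be absorbed into $C^l$, so (4.2) and (4.4) give

$$\|z(T)\|\le(C\tau b)^l. \tag{4.5}$$

Now replace $e^{i\theta\Gamma}$ by 1, and then each $f_{I_j}$ by $i\theta R_{I_j}$, one at a time. By (4.4), each replacement error carries an extra factor $\tau$. Hence

$$\Big\|z(T)-(i\theta)^lE\Big[e^{i\theta\Lambda}\prod_jR_{I_j}\Big]\Big\|\le\tau(C\tau b)^l. \tag{4.6}$$

Call $T$ a tree if $|U|=1+l(m-1)$, that is, if every edge brings $m-1$ new vertices. Let $T$ be a tree and let $u\in U$. Reorder its edges so that the first contains $u$ and each later one meets the union of its predecessors. By counting vertices, each later edge meets that union in exactly one vertex. So the last edge has $m-1$ vertices that differ from $u$ and lie in no other edge. Integrating over these gives the two identities below, and integrating the edges in reverse order gives the inequality:

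$$E\prod_jR_{I_j}=0,\qquad E\,\psi(X_u)\prod_jR_{I_j}=0,\qquad E\,\psi(X_u)^2\prod_j|R_{I_j}|\le\nu(Cb)^l .$$

We may therefore replace $e^{i\theta\Lambda}$ by $e^{i\theta\Lambda}-1-i\theta\Lambda$ in (4.6). Since $\Lambda^2\le|U|\sum_u\psi(X_u)^2$, it follows that

$$\|z(T)\|\le(\tau+\tau^2\nu)(C\tau b)^l\qquad\text{if $T$ is a tree.}$$

There are at most $(Cn^{m-1})^l$ records of length $l$ from a given vertex. In a record that is not a tree, some edge contains a listed vertex besides its parent. Such an edge can be chosen in at most $ml\,n^{m-2}$ ways. The count in Lemma 4.1 thus shows that there are at most $(Cn^{m-1})^l/n$ such records, and for them we use (4.5). Finally, $\|\zeta(\{v\})-1\|\le C\tau^2\nu$, because $E\psi(X)=0$.

As $\tau d\le c_0$ and $1/n\le2/D$, for small $c_0$ the sum in Lemma 4.2 is at most

$$C\tau^2\nu+\Big(\tau+\tau^2\nu+\frac1n\Big)\sum_{l\ge1}(C\tau d)^l\le Cc_0\,\frac{\nu+d}{D^2}=:\delta .$$

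Since $\nu\le Cd^2$, we can fix $c_0$ so that $\delta\le1/2$. Then $\phi$ is a product of $n$ ratios $\rho$, each equal to 1 at $\theta=0$ and each satisfying $\|\log\rho\|\le2\delta$. By (2.2), $\|\log\phi\|\le2n\delta\le C\sigma^2/D^2$, which is the assertion. □

The next bound will replace Cramér's condition. It is non-asymptotic and makes no reference to the linear part.

**Theorem 4.2** *There is $c_m>0$, depending only on $m$, with the following property. Let $B$ be a real symmetric kernel of degree $m$ such that*

$$|B|\le\tau,\qquad \sup_{x_1,\dots,x_{m-1}}E|B(x_1,\dots,x_{m-1},X)|\le\beta,\qquad E(1-\cos B)\ge\gamma>0 .$$

*If an integer $1\le N\le n/m$ satisfies $\beta^2(1+\tau N^{m-1})\le c_m\gamma$, then*

$$\Big|E\exp\Big(i\sum_IB_I\Big)\Big|\le\exp\big(-2^{-m-2}N^m\gamma\big).$$

**Proof:** In this proof, constants depend on $m$ but not on $c_m$. Put $\alpha=N^{m-1}\beta$. Since $\gamma\le EB^2/2\le\tau\beta$, the hypothesis gives $\alpha\le c_m$.

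Choose $m$ disjoint blocks of $N$ indices, and let $V$ be their union. Let $\mathcal E$ consist of the $N^m$ sets with one index in each block. For $v\in V$ let $Y_v=(X_v^0,X_v^1)$ be independent pairs of independent copies of $X$. For $I=\{v_1,\dots,v_m\}\in\mathcal E$ put

$$\beta_I=\sum_{\omega\in\{0,1\}^m}(-1)^{|\omega|}B\big(X_{v_1}^{\omega_1},\dots,X_{v_m}^{\omega_m}\big),$$

and take $\alpha_v=0$. Apply the Cauchy–Schwarz inequality once for each block, conditioning on all the other variables. Each application replaces the exponent by the difference of its values at two independent copies of that block. Every term $B_I$ for which $I$ misses a block cancels. Therefore

$$\Big|E\exp\Big(i\sum_IB_I\Big)\Big|^{2^m}\le Z(V). \tag{4.7}$$

For $u\in I$, interchanging $X_u^0$ and $X_u^1$ changes the sign of $\beta_I$. Hence $E_uf_I=-E_u(1-\cos\beta_I)$, and

$$|f_I|\le C\tau,\qquad E_u|f_I|\le C\beta,\qquad |E_uf_I|\le C\tau\beta. \tag{4.8}$$

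For a single edge, $\zeta(I)=-\gamma'$, where $\gamma'=E(1-\cos\beta_I)\le C\beta$. For real $x_j$, telescoping gives

$$\Big|e^{i\sum_jx_j}-1-\sum_j(e^{ix_j}-1)\Big|\le\sum_{j<j'}|x_jx_{j'}| .$$

Apply this to the $2^m$ summands of $\beta_I$. Any two of them differ in at least one variable, so their absolute product has expectation at most $\beta^2$. Thus, for small $c_m$,

$$\gamma'\ge2^m\gamma-4^m\beta^2\ge\gamma .$$

Next let $T$ be a record of length $l\ge2$, and let $u$ be a vertex of $I_l$ that lies in no earlier edge of $T$. In $z(T)$, replace by 1 the factors $e^{i\beta_J}$ with $u\in J\in\mathcal F(T)$. By (4.2) and (4.8), the error is at most $(ml)^mC\tau(C\beta)^l$. After the replacement only $f_{I_l}$ depends on $Y_u$. Integrating over $Y_u$ first bounds the resulting expectation by $C\tau\beta(C\beta)^{l-1}$. Hence $|z(T)|\le\tau(C\beta)^l$. Lemma 4.1 with $\Delta=N^{m-1}$ now gives

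$$\sum_{U\ni v,\ |U|>m}2^{|U|}|\zeta(U)|\le\tau\sum_{l\ge2}(C\alpha)^l\le C\tau\alpha^2\le Cc_mN^{m-1}\gamma .$$

Since $N^{m-1}\gamma\le N^{m-1}\gamma'\le C\alpha$, Lemma 4.2 applies in $\mathbf C$ with $\delta=Cc_m$. Let $e(V',v)$ be the number of edges through $v$ inside $V'$. When $U$ is an edge, the quotient in (4.3) is $1+O(c_m)$. Therefore, for small $c_m$,

$$|\rho(V',v)|\le1-\tfrac12\gamma\,e(V',v)+Cc_mN^{m-1}\gamma .$$

Remove the $mN$ vertices one at a time. The numbers $e(V',v)$ add up to $N^m$, so

$$Z(V)\le\exp\big(-\tfrac12N^m\gamma+Cc_mN^m\gamma\big)\le\exp\big(-\tfrac14N^m\gamma\big).$$

Together with (4.7), this proves the theorem. □

# 5 Asymptotic Properties of $\tilde g_n(\cdot)$

We return to $A=w(h)$, so that $W=(\tilde g_n(t)-E\tilde g_n(t))/\sqrt{\operatorname{Var}\tilde g_n(t)}$. Define

$$\mathcal R_r=\sup_x|P(W\le x)-\Psi_r(x)|,\qquad \mathcal R_r^{\rm loc}=\sup_{j\in\mathbf Z}\Big|\sigma P(S=j)-\Psi_r'\Big(\frac{j-ES}\sigma\Big)\Big| .$$

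The following is our main result.

**Theorem 5.1** *Assume (A), (B), (2.1) and $n^{m-2}b\le1$. For every integer $r\ge0$ there are $c,C,n_0$, depending only on $m,M,\eta,r$, such that for $n\ge n_0$*

$$\mathcal R_r\le C\Big\{\epsilon^{r+1}+\exp\Big(-\frac{c}{n^{m-2}b}\Big)\log n\Big\}\qquad\text{if }1/\lambda\le t\le M, \tag{5.1}$$

$$\mathcal R_r^{\rm loc}\le C\Big\{\epsilon^{r+1}+\sigma\exp\Big(-\frac{c}{n^{m-2}b}\Big)\Big\}\qquad\text{if }t=0. \tag{5.2}$$

*If $n^{m-2}b\log n\to0$, which is always so for $m=2$, then $\epsilon\to0$ and both bounds are $O(\epsilon^{r+1})$.*

**Proof:** We use only the conclusions of Lemma 3.1. Put $L(u)=\log\phi(u/\sigma)$. By Theorem 4.1, $|L^{(j)}(u)|\le C\epsilon^{j-2}$ for $j\le r+3$ and $|u|\le c_1/\epsilon$. For such $u$ and $0\le y\le1$ set

$$q(y)=y^{-2}L(yu)=u^2\int_0^1(1-x)L''(xyu)\,dx .$$

Then $q(0)=-u^2/2$, and $|q^{(j)}(y)|\le Cu^2(\epsilon|u|)^j$ for $1\le j\le r+1$. After decreasing $c_1$, we have $\operatorname{Re}q\le-u^2/4$. The Taylor polynomial of degree $r$ of $e^q$ at 0, evaluated at $y=1$, is $\hat\Psi_r(u)$. Hence

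$$|\phi(u/\sigma)-\hat\Psi_r(u)|\le C\epsilon^{r+1}\big(|u|^{r+3}+|u|^{3r+3}\big)e^{-u^2/4},\qquad |u|\le c_1/\epsilon. \tag{5.3}$$

Since $\epsilon\le C$, the coefficients of $\Psi_r$ are bounded. So

$$\sup|\Psi_r'|\le C,\qquad \int_{|u|>c_1/\epsilon}\big(1+|u|^{-1}\big)|\hat\Psi_r(u)|\,du\le C\epsilon^{r+1}. \tag{5.4}$$

Now let $c_1/D\le|\theta|\le\pi$. Apply Theorem 4.2 to $B=\theta A$ with

$$\tau=|\theta|,\qquad \beta=Kb|\theta|,\qquad \gamma=\frac{2b\theta^2}{\pi^2K},\qquad N=\Big\lfloor\min\Big\{\frac nm,\Big(\frac c{b|\theta|}\Big)^{1/(m-1)}\Big\}\Big\rfloor .$$

Its hypotheses hold for small $c$ and large $n$, because $b\to0$. We have

$$N^m\gamma\ge c\min\Big\{n^mb\theta^2,\ \big(|\theta|^{m-2}/b\big)^{1/(m-1)}\Big\}.$$

The right side is non-decreasing in $|\theta|$. At $|\theta|=c_1/D$ it is at least $cn/d$ if $d\ge1$, and at least $c\min\{n^mb,b^{-1/(m-1)}\}\ge cn^{\eta/m}$ if $d\le1$. Thus

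$$|\phi(\theta)|\le\exp(-cn/d)+\exp(-cn^{\eta/m}). \tag{5.5}$$

If $t\ge1/\lambda$, then (5.5) extends to $\pi\le|\theta|\le n^{r+1}$. To see this, let $B$ be the representative of $\theta A$ modulo $2\pi$ in $(-\pi,\pi]$. Then $e^{i\theta S}=\exp(i\sum_IB_I)$ and $|B|\le\pi\min(1,|\theta A|)$. By (K2), Theorem 4.2 applies with

$$\tau=\pi,\qquad \beta=Cb\log n,\qquad \gamma=\frac{cb}{\log^3n},\qquad N=\Big\lfloor\min\Big\{\frac nm,\Big(\frac {c'}{b\log^5n}\Big)^{1/(m-1)}\Big\}\Big\rfloor$$

for small $c'$. Here $N^m\gamma\ge c\min\{n^mb,b^{-1/(m-1)}\}/\log^{13}n\ge cn^{\eta/m}$, as required.

Esseen's smoothing inequality (Feller 1971, §XVI.3) states that

$$\mathcal R_r\le\frac1\pi\int_{-T}^T\frac{|\phi(u/\sigma)-\hat\Psi_r(u)|}{|u|}\,du+\frac{24\sup|\Psi_r'|}{\pi T}.$$

Take $T=n^{r+1}$. By (2.2), $\sigma\ge1$ and $\epsilon\ge cn^{-1/2}$. Also $n/d=1/(n^{m-2}b)$. So (5.3)–(5.5) give (5.1).

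If $t=0$, then $S$ is integer valued, and Fourier inversion gives

$$2\pi\mathcal R_r^{\rm loc}\le\int_{|u|\le\pi\sigma}|\phi(u/\sigma)-\hat\Psi_r(u)|\,du+\int_{|u|>\pi\sigma}|\hat\Psi_r(u)|\,du .$$

The same three estimates give (5.2).

Finally, if $n^{m-2}b\log n\to0$, then $\exp(-cn/d)$ is smaller than every power of $1/n$. The last assertion follows from (2.2). □

**Remark 5.1.** Let $t>0$, $F$ and $h$ be fixed, with $\xi_1>0$. Put $s_n^2=n\operatorname{Var}\tilde g_n(t)$ and $\mu_n=\sqrt n\,(E\tilde g_n(t)-g(t))$. Under the assumptions of the theorem, if $d\ge1$ and $n^{m-2}b\log n\to0$, then (3.2) and (5.1) give

$$\sup_x\Big|P\big(\sqrt n\,(\tilde g_n(t)-g(t))\le x\big)-\Psi_r\Big(\frac{x-\mu_n}{s_n}\Big)\Big|=O\big(n^{-(r+1)/2}\big).$$

If $d\to\infty$, then $s_n^2\to m^2\xi_1$. If $g'$ is Lipschitz, then $\mu_n=O(\sqrt n/\lambda)$, because the density $w/b$ has mean $t+1/(2\lambda)$ and variance $O(1/\lambda)$. When $d\to\infty$ and $\mu_n\to0$, the case $r=0$ yields (1.3).

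The limit (1.3) does need an upper bound on $\lambda$, although none appears in its original statement. Indeed, if $d\to0$ within (2.1), then $W$ is still asymptotically normal but $s_n^2\ge c/d\to\infty$.

**Remark 5.2.** By Remark 3.2, the bound (5.1) also holds for Frees's estimator, with constants depending on the kernel $k_0$.

We next show that the exponential term in Theorem 5.1 cannot be removed.

**Theorem 5.2** *Fix $m\ge3$ and $t\ge0$. There is a fixed pair $(F,h)$ satisfying (A) and (B) for some $M$, with $g,g',g_1$ bounded and $\xi_1>0$, that has the following property. Let $c_0>0$, and suppose that (2.1) holds and $n^{m-2}b\log n\ge c_0$. Then $\epsilon\asymp n^{-1/2}$, and for every $r\ge0$ and large $n$,*

$$\mathcal R_r\ge\frac c{\sqrt n}\exp\Big(-\frac C{n^{m-2}b}\Big).$$

*If $t=0$, then also $\mathcal R_r^{\rm loc}\ge c\exp\{-C/(n^{m-2}b)\}$. The constant $C$ does not depend on $r$.*

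**Proof:** Take two exponential densities $q_0,q_1$ with $q_0(t)\ne q_1(t)$. For $s=0,\dots,m$, let $Q_s$ be the quantile function of the density $q_0+(s/m)(q_1-q_0)$. Let $X$ be uniform on $[0,2)$. On $[0,2)^m$ define

$$h(x_1,\dots,x_m)=Q_s\big(\{x_1+\dots+x_m\}\big),\qquad s=\lfloor x_1\rfloor+\dots+\lfloor x_m\rfloor,$$

where $\{\cdot\}$ is the fractional part, and extend $h$ periodically.

Put $\chi_v=\lfloor X_v\rfloor$. Given all the $\chi_v$ and any $m-1$ of its arguments, $h$ has density $q_0+(s/m)(q_1-q_0)$. Hence

$$g=\frac{q_0+q_1}2,\qquad g_1(x;t)=g(t)+\frac{(\lfloor x\rfloor-\frac12)(q_1(t)-q_0(t))}m,$$

and the stated regularity properties hold.

Let $\chi=(\chi_1,\dots,\chi_n)$ and $R_I=A_I-E(A_I\mid\chi)$. Then

$$S-ES=\ell\sum_v\big(\chi_v-\tfrac12\big)+\sum_IR_I,\qquad \ell=\frac1m\binom{n-1}{m-1}\int w\,(q_1-q_0), \tag{5.6}$$

and $|\ell|\asymp d$. Conditionally on $\chi$ the observations remain independent. For $v\in I$ they satisfy, conditionally,

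$$|R_I|\le1,\qquad E_vR_I=0,\qquad E_v|R_I|\le Cb .$$

Since $d\ge c_0n/\log n$, we get $\sigma^2=n\ell^2/4+O(nd)\asymp nd^2$, and so $\epsilon\asymp n^{-1/2}$.

Put $\theta_0=2\pi/|\ell|$, $u_0=\sigma\theta_0\asymp\sqrt n$ and $Y=\theta_0\sum_IR_I$. By (5.6), $|\phi(\theta_0)|=|Ee^{iY}|$. We claim that

$$\varrho:=|\phi(\theta_0)|\ge\tfrac14e^{-Cn/d}. \tag{5.7}$$

Work conditionally on $\chi$. All the following bounds are uniform in $\chi$. Let $k_j$ be the cumulants of $Y$, so that $k_1=0$. The joint cumulant of $R_{I_1},\dots,R_{I_j}$ vanishes unless these sets form a connected family in which every index occurs at least twice. Such a family involves $p\le mj/2$ indices.

Order the family so that each set after the first meets the union of its predecessors, and mark the sets that bring a new index. At least $(p-1)/(m-1)$ sets are marked. In each moment of the moment–cumulant formula, bound the unmarked factors by 1 and integrate the marked factors in reverse order. The coefficients in that formula have absolute sum at most $j^j$. So the joint cumulant is at most $(Cj)^jb^{(p-1)/(m-1)}$ in absolute value. There are at most $n^pp^{mj}$ ordered families on $p$ indices. For $j\ge2$ it follows that

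$$|k_j|\le(Cj)^{(m+1)j}\,n\,d^{\frac{mj/2-1}{m-1}-j}=(Cj)^{(m+1)j}\,\frac nd\,d^{-\frac{(j-2)(m-2)}{2(m-1)}}. \tag{5.8}$$

Let $J=2\lceil C_1\log n\rceil$. As $m\ge3$, the last factor in (5.8) is at most $d^{-(j-2)/4}$. Hence, for any fixed $C_1$,

$$k_2\le Cn/d,\qquad \sum_{j=3}^Je^j|k_j|/j!\to0 .$$

Consider the entire function

$$\Pi(z)=\exp\Big(\sum_{j=2}^Jk_j\frac{(iz)^j}{j!}\Big)=\sum_{j\ge0}a_jz^j .$$

For $j\le J$ we have $a_j=i^jE(Y^j\mid\chi)/j!$. Cauchy's inequality on $|z|=e$ gives $|a_j|\le e^{Cn/d+1-j}$ for all $j$. Since $J$ is even, Taylor's formula gives $|E(e^{iY}\mid\chi)-\sum_{j<J}a_j|\le|a_J|$. Therefore

$$|E(e^{iY}\mid\chi)-\Pi(1)|\le3e^{Cn/d+1-J},\qquad \Pi(1)=e^{-k_2/2}(1+o(1)).$$

We have $n/d\le c_0^{-1}\log n$. So for $C_1$ large, $\operatorname{Re}E(e^{iY}\mid\chi)\ge\frac14e^{-Cn/d}$. Averaging over $\chi$ proves (5.7). In particular, $\varrho\ge n^{-C}$.

By (5.6) and (5.8), each moment of $W$ is bounded in $n$. Thus $|\Psi_r'(x)|\le C_re^{-x^2/4}$ and $|\hat\Psi_r(u)|\le C_re^{-u^2/4}$. Let $\Theta$ be the law of $W$ minus the signed measure $d\Psi_r$. Choose $x_0=C_r'\varrho^{-1/2}$ so that the total variation of $\Theta$ outside $(-x_0,x_0]$ is at most $\varrho/4$. Since $|\hat\Psi_r(u_0)|\le\varrho/4$ for large $n$,

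$$\frac\varrho2\le\Big|\int_{(-x_0,x_0]}e^{iu_0x}\,d\Theta(x)\Big|. \tag{5.9}$$

Integration by parts bounds the right side by $(2+2x_0u_0)\mathcal R_r$. Hence $\mathcal R_r\ge c\varrho^{3/2}n^{-1/2}$.

For $t=0$, replace $d\Psi_r$ by the measure with mass $\sigma^{-1}\Psi_r'(x)$ at each point $x=(j-ES)/\sigma$, $j\in\mathbf Z$. By Poisson summation and $u_0\le\pi\sigma$, its transform at $u_0$ has modulus at most

$$\sum_{l\in\mathbf Z}|\hat\Psi_r(u_0+2\pi\sigma l)|\le C_re^{-cn}.$$

So (5.9) holds again, and its right side is now at most $(2x_0+1)\mathcal R_r^{\rm loc}$. Hence $\mathcal R_r^{\rm loc}\ge c\varrho^{3/2}$. □

**Corollary 5.1** *Fix $m\ge2$ and $t\ge0$, and let $\lambda_n$ be such that (2.1) holds. The following are equivalent.*

*(i) For every fixed $(F,h)$ satisfying (A) and (B) for some $M$, and every $r$, the error $\mathcal R_r$ (or $\mathcal R_r^{\rm loc}$, if $t=0$) is $O(\epsilon^{r+1})$.*

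*(ii) $n^{m-2}b\log n\to0$.*

*For $t>0$, condition (ii) reads $\lambda_n/(n^{m-2}\log n)^2\to\infty$.*

**Proof:** Theorem 5.1 shows that (ii) implies (i). If (ii) fails, then $m\ge3$ and Theorem 5.2 applies along a subsequence. There $\epsilon\asymp n^{-1/2}$, while the error is at least $cn^{-C}$ with $C$ independent of $r$. So (i) fails for large $r$. □

For $m\ge3$, condition (A) is stronger than the boundedness of $g_1$. Under the weaker condition we can still give the rate of normal approximation. The proof applies the exchangeable pair method of Shao and Zhang (2019) and Zhang (2022).

**Theorem 5.3** *Let $m\ge2$, $t\ge0$, $F$ and $h$ be fixed. Assume (A$_1$), that $g_1(x;t)$ exists for almost every $x$, and that $\xi_1>0$. If $1/n\le b\le n^{-\eta}$, then*

$$\sup_x|P(W\le x)-\Phi(x)|\le Cn^{-1/2}.$$

**Proof:** By (3.1) and Remark 3.1, $E(A\mid X_1)\le Cb$ and $\sigma^2\ge n\nu\ge cnd^2$. Define

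$$A_I^*=\sum_{\emptyset\ne J\subset I}|J|^{-1}\pi_{|J|}A(X_v,v\in J),\qquad W^*=\sigma^{-1}\sum_IA_I^* .$$

The kernel $A^*$ is a fixed linear combination of conditional expectations of $A$. So $|A^*|\le C$ and $E(|A^*|\mid X_1)\le Cb$.

For a statistic $H$, let $\nabla_vH$ be $H$ minus its value after $X_v$ is replaced by an independent copy $X_v'$. Then $\sum_vE(\nabla_vW^*\mid X_1,\dots,X_n)=W$, and exchangeability gives

$$E(WH)=\tfrac12\sum_vE(\nabla_vW^*\,\nabla_vH). \tag{5.10}$$

Put

$$T_1=\tfrac12\sum_v\nabla_vW^*\,\nabla_vW,\qquad T_2=\sum_v|\nabla_vW^*|\,\nabla_vW .$$

Then $ET_1=1$ and $ET_2=0$.

Let $f$ be the bounded solution of $f'(y)-yf(y)=\mathbf 1(y\le x)-\Phi(x)$. Then $|f'|\le1$, and $yf(y)$ is increasing with $|yf(y)|\le1$ (Chen, Goldstein and Shao 2011, Lemma 2.3). The function $k(y)=yf(y)+\mathbf 1(y>x)$ is increasing, and its increments dominate those of $f'$. So

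$$|\nabla_vf(W)-f'(W)\nabla_vW|\le\nabla_vW\,\nabla_vk(W).$$

Using (5.10) with $H=f(W)$, and exchangeability once more, we obtain

$$|P(W\le x)-\Phi(x)|\le E|1-T_1|+E\{T_2k(W)\}\le(\operatorname{Var}T_1)^{1/2}+2(\operatorname{Var}T_2)^{1/2}.$$

To bound the variances, attach four independent copies of $X$ to each index, two of them being $X_v$ and $X_v'$. Let $\bar A_I$ be the sum of $|A|+|A^*|$ over the $4^m$ choices of copies on $I$. Replacing $(X_v,X_v')$ by the other two copies changes $T_1$ or $T_2$ by at most

$$C\sigma^{-2}\sum_{I\ni v}\ \sum_{J\cap I\ne\emptyset}\bar A_I\bar A_J .$$

The square of the double sum is a sum over four $m$-sets, each meeting the union of $\{v\}$ and its predecessors. Sum and integrate them in reverse order. Sets that meet this union in one index contribute at most $Cn^{m-1}b$, and the others contribute at most $Cn^{m-2}\le Cd$. So the double sum has second moment at most $Cd^4$. The Efron–Stein inequality gives $\operatorname{Var}T_j\le Cnd^4/\sigma^4\le C/n$ for $j=1,2$. □

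**Remark 5.3.** For $m\ge3$ and $b\ge1/n$ we have $n^{m-2}b\ge1$. Theorem 5.2 then shows that the rate in Theorem 5.3 is the best possible under its assumptions, and that no number of Edgeworth terms improves it.

# 6 Examples

## 6.1 Interpoint Distances

Let $X$ have a bounded density $f$ on $\mathbf R^k$, and let $h(x,y)=\|x-y\|$. The density of $\|x-X\|$ at $y$ is at most $C\|f\|_\infty y^{k-1}$, so (A) holds. At any $t>0$ near which $g$ is bounded below, Theorem 5.1 gives expansions of all orders for $n^\eta\le\lambda\le n^{4-\eta}$. No smoothness of $f$ is needed.

The same holds on the torus of Example 1.2. There $\nu=0$, and the expansion proceeds in powers of $\epsilon\asymp\lambda^{-1/4}+\lambda^{1/4}/n$.

## 6.2 Sums of Claims

Let $h=x_1+\dots+x_m$, where the claims are non-negative and have a bounded density. Then (A) holds for every $m$. Suppose that (B) holds at $t>0$ and that $\xi_1>0$. For $m\ge3$, any choice

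$$n^{2m-4}\log^2n\ll\lambda\ll n^{2m-2}$$

gives both the limiting variance $m^2\xi_1$ and a remainder $O(n^{-(r+1)/2})$ for every $r$. For $m=2$ the corresponding range is $n^\eta\le\lambda\ll n^2$. This includes Example 1.1, although the distribution function of $\sum_vg_1(X_v;t)$ there has jumps of order $n^{-1/2}$.

## 6.3 Close Pairs

Let $X$ have a bounded density $f$ on $\mathbf R^k$, and take $h(x,y)=\|x-y\|^k$ and $t=0$. Then $S$ is almost surely the number of edges of the random geometric graph of radius $b^{1/k}$. Condition (A) holds as in Section 6.1. Condition (B) holds because the density of $X_1-X_2$ is continuous and equals $\int f^2>0$ at the origin.

Thus (5.2) is a local limit theorem with expansions of all orders for the edge count, whenever $n^{-2+\eta}\le b\le n^{-\eta}$. For uniform points and $nb$ tending to a finite limit, the first order local theorem, for general subgraph counts, is due to Penrose and Peres (2011).

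# 7 Summary and Concluding Remarks

Under (A), (B) and (2.1), the standardized Poisson weights estimator has Edgeworth expansions of all orders in every model exactly when $n^{m-2}b\log n\to0$. At $t=0$ these are local expansions. For functions of two observations this covers the whole range (2.1). For $m\ge3$ it calls for a smaller bandwidth, which in the non-degenerate case can be chosen without increasing the limiting variance.

The necessity concerns validity over the whole class of models, and a particular model may have expansions at larger bandwidths. We have standardized by the exact mean and variance. Studentized statistics and data-driven choices of $\lambda$ are not treated here.

# References

[1] Bentkus, V., Götze, F. and van Zwet, W.R. (1997). An Edgeworth expansion for symmetric statistics. *Ann. Statist.* **25**, 851–896.

[2] Bickel, P.J., Götze, F. and van Zwet, W.R. (1986). The Edgeworth expansion for $U$-statistics of degree two. *Ann. Statist.* **14**, 1463–1484.

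[3] Bloznelis, M. and Götze, F. (2022). Edgeworth approximations for distributions of symmetric statistics. *Probab. Theory Related Fields* **183**, 1153–1235.

[4] Cattaneo, M.D., Farrell, M.H., Jansson, M. and Masini, R.P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

[5] Chaubey, Y.P. and Sen, P.K. (2013). On nonparametric estimators of the density of a non-negative function of observations. *Calcutta Statist. Assoc. Bull.* **65**.

[6] Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed. Wiley, New York.

[8] Frees, E.W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[9] Giné, E. and Mason, D.M. (2007). On local $U$-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

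[10] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50**, 333–355.

[11] Gruber, C. and Kunz, H. (1971). General properties of polymer systems. *Comm. Math. Phys.* **22**, 133–161.

[12] Jain, V., Perkins, W., Sah, A. and Sawhney, M. (2022). Approximate counting and sampling via local central limit theorems. *Proc. 54th ACM Symposium on Theory of Computing.* arXiv:2108.01161.

[13] Neumann, J.P. (2026). A multi-body Dobrushin–Sokal criterion – Part II. arXiv:2606.29404.

[14] Nishiyama, Y. and Robinson, P.M. (2000). Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* **68**, 931–979.

[15] Penrose, M.D. and Peres, Y. (2011). Local central limit theorems in stochastic geometry. *Electron. J. Probab.* **16**, 2509–2544.

[16] Penrose, O. (1967). Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications* (T.A. Bak, ed.). Benjamin, New York.

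[17] Sah, A. and Sawhney, M. (2022). Local limit theorems for subgraph counts. *J. London Math. Soc.* **105**, 950–1011.

[18] Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.* **16**, 925–935.

[19] Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* **47**, 61–108.

[20] Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. *Ann. Statist.* **50**, 726–753.

[21] Zhang, Z.-S. (2022). Berry–Esseen bounds for generalized $U$-statistics. *Electron. J. Probab.* **27**.
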